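# The optimal speed of distributed gradient-based optimization under arbitrarily dependent communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that minimize a common objective over an unreliable network can only progress as fast as information travels between them. Redder, Ramaswamy and Karl showed that distributed stochastic gradient descent converges when every link is sufficiently mixing on its own, whatever the dependence between links. We determine how fast optimization can be when only the individual links are constrained. For every connected graph and every regular tail bound on the Age of Information (AoI) of the links, we find the minimax time to reach a $\delta$-stationary point, for small $\delta$ and up to a factor independent of the graph. The cost of one gradient step is given by a majorizing measure functional of the graph metric. The lower bound holds for all randomized algorithms, and the matching method needs no knowledge of the network. For links with mixing rate $\alpha(n)=O(n^{-p})$, the same formula is sharp up to a power of the logarithm of the diameter, and up to constants on most standard graphs. With $D$ agents, one step costs $D^{1+1/p}$ slots on a path and $D^{1/p}$ slots even on the complete graph.

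**Keywords:** distributed optimization; time-varying networks; Age of Information; $\alpha$-mixing; minimax complexity; majorizing measures.

## 1. Introduction

In multi-agent learning and networked control, the variables of one optimization problem are often held by different agents. The problem has the form

$$\min_{x=(x_1,\dots,x_D)}F(x),\tag{1.1}$$

where agent $i$ controls the block $x_i$ and can sample only the corresponding block of the gradient. Everything it knows about the other blocks arrives over links that may stay silent for long periods. Such outages are correlated in time. They are also correlated across links, since one obstacle, interferer or scheduler can affect many links in succession.

Redder, Ramaswamy and Karl [1] proposed a model that allows both kinds of dependence. Each link succeeds in every window of fixed length with probability at least $\varepsilon$, and its own success process is $\alpha$-mixing. Nothing is assumed about the joint behaviour of different links. They derived tail bounds for the AoI and, for stable iterates, almost sure convergence of distributed stochastic gradient descent (SGD). As they point out, the analysis gives no rate.

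*The problem is therefore to determine how long it takes to solve (1.1) on a given graph when only the quality of the individual links is known.*

### 1.1 Network models and complexity bounds in the literature

For dependent communication, most results are asymptotic. The analysis of [1] was extended in [2] to stability and to AoI variables with an arbitrary moment bound. Aghajan and Touri [3] prove convergence of a consensus-based method over dependent random networks. Rates are available under more structure, for example for Markovian graph sequences [4].

Optimal complexities are known when the quality of the network is bounded deterministically. This includes static graphs [5, 6], graphs with bounded transmission times or prescribed bandwidths [7, 8], and time-varying graphs with a uniform connectivity parameter [9, 10]. These works concern a shared optimization variable. Lower bounds for partitioned variables with reliable communication appear in [11]. None of these bounds applies to outages of unbounded length with unknown joint law.

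Flooding times and AoI in random networks have been studied under independence or approximate independence of links [12, 13]. Worst-case dependence with fixed marginals is classical in project scheduling [14], but there each task has a single random duration. Here a link is a process in time, and it has to obstruct a long computation again and again without violating its tail bound.

### 1.2 Summary of contribution

Suppose that each link of a graph $G$ is silent during any $m$ given consecutive slots with probability at most $u(m)$. We define an explicit quantity $H(G,u)$ and prove in Theorem 2 that the minimax time to find $x$ with $\|\nabla F(x)\|\le\delta$ is of order

$$\frac{LF_0}{\delta^2}\Big(H(G,u)+\frac{\sigma^2}{\delta^2}\Big).\tag{1.2}$$

Here $L$ is the smoothness constant, $F_0$ the initial suboptimality and $\sigma^2$ the gradient variance. The lower bound requires $LF_0/\delta^2$ to exceed a constant multiple of $D$. For $u(m)\asymp m^{-p}$, with any $p>0$,

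$$H(G,u)\asymp\Big(\inf_\mu\max_i\sum_{r=0}^{\Delta-1}\mu(B(i,r))^{-1/(p+1)}\Big)^{1+1/p},$$

where $\mu$ ranges over probability measures on the agents, $B(i,r)$ is a ball and $\Delta$ is the diameter. Some values are as follows.

| Graph | Cost per step, reliable links | Cost per step, tail $m^{-p}$ |
|---|---|---|
| complete graph, star | $1$ | $D^{1/p}$ |
| bounded-degree expander | $\ln D$ | $D^{1/p}$ |
| $k$-dimensional grid, $k>p+1$ | $D^{1/k}$ | $D^{1/p}$ |
| $k$-dimensional grid, $k<p+1$ | $D^{1/k}$ | $D^{(1+1/p)/k}$ |
| path, cycle | $D$ | $D^{1+1/p}$ |

Thus the dependence on $\delta$ is that of a reliable network even when the AoI has infinite mean. The dependence on the graph changes polynomially, and the redundant routes of the complete graph give no advantage over a star.

Theorem 3 shows that every entry of the last column is also the optimal cost for the networks of [1] with $\alpha(n)=O(n^{-p})$. On an arbitrary graph it determines this cost up to a power of $1+\ln\Delta$. Even if each link is an i.i.d. sequence, a step on a path costs $D\ln D$ rather than $D$.

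Several ingredients are borrowed. Majorizing measures come from the theory of sample boundedness of Fernique and Talagrand, see [15], and our upper bound adapts Bednorz's chaining with balls of prescribed measure [16]. The hard objective is that of [17, 18], with its coordinates assigned to distant agents as in [5]. The algorithm is minibatch SGD [19] run through a synchronizer [20]. The main new ingredient is a family of networks in which outages travel as waves (Sections 5.2 and 6.1). They show that no algorithm can improve on the chaining bound.

Section 2 defines $H(G,u)$, and Section 3 describes the problem and the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats mixing networks.

## 2. Notation, definitions and preliminaries

Let $G$ be a connected undirected graph on a set $\mathcal V$ of $D\ge2$ agents. It has hop distance $d$, diameter $\Delta$ and balls $B(i,r)=\{j:d(i,j)\le r\}$. Each edge carries two *links*, one in each direction. Slot $n\ge1$ runs from time $n-1$ to time $n$. Constants hidden in $\lesssim$ and $\asymp$ never depend on $G,L,F_0,\sigma$ or $\delta$.

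**Definition 1.** A *network* on $G$ is a joint law for the events $A^n_{ij}$ that link $(i,j)$ succeeds in slot $n$. Agent $i$ *reaches* $j$ during $(s,s']$ if there is a walk from $i$ to $j$, possibly of length zero, whose successive links succeed in strictly increasing slots in $(s,s']$.

**Definition 2.** An *outage profile* is a nonincreasing function $u:\mathbb N\to[0,1]$ such that, for some $\Lambda\ge1$,

$$\sum_{l\ge m}\frac{u(l)}{l}\le\Lambda u(m)\qquad(m\ge1).\tag{2.1}$$

The class $\mathcal A(G,u)$ consists of all networks in which, for every link and all $n\ge0$, $m\ge1$,

$$\mathbb P(\text{the link fails in all of the slots }n+1,\dots,n+m)\le u(m).$$

This is a stochastic dominance condition on the AoI of direct transmissions. Condition (2.1) holds for $u(m)=\min(1,Am^{-p})$ with any $A,p>0$, for geometric tails and for bounded outages.

For $c>0$ put $g(c)=\min\{m\in\mathbb N:u(m)<cm\}$, and put $g(0)=\infty$. Then

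$$g(c)>m\iff c\le u(m)/m\qquad(m\in\mathbb N).\tag{2.2}$$

In particular, $g$ is nonincreasing and upper semicontinuous. Roughly, $g(c)$ is the longest outage that a link can afford at frequency $c$.

**Definition 3.** For a probability measure $\mu$ on $\mathcal V$ and $t>0$, let

$$I_\mu(i,t)=\sum_{r=0}^{\Delta-1}g\Big(\frac{\mu(B(i,r))}{t}\Big).$$

The *step time* of $(G,u)$ is

$$H=H(G,u)=\inf\big\{t>0:\ \max_iI_\mu(i,t)\le t\ \text{ for some }\mu\big\}.$$

Since $g\ge1$, we have $H\ge\Delta\ge1$.

**Lemma 1.** *The step time is finite. For every $\eta\in(0,1]$ there is $C_\eta\ge1$, depending only on $\eta$ and $\Lambda$, such that:*

1. *there are $t\le2C_\eta H$ and $\mu$ with $\max_iI_\mu(i,t)\le\eta t$;*
2. *for $t=H/(2C_\eta)$, every $\mu$ satisfies $\max_iI_\mu(i,t)>t/\eta$.*

*Proof.* Choose an integer $\ell$ with $\ln\ell\ge\Lambda/\eta$, and put $C_\eta=\ell\ln\ell/\Lambda$. For $m=g(c)$,

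$$u(\ell m)\ln\ell\le\sum_{l=m}^{\ell m-1}\frac{u(l)}l\le\Lambda u(m)<\Lambda cm.$$

Hence $g(c/C_\eta)\le\ell g(c)\le\eta C_\eta g(c)$, and so

$$I_\mu(i,C_\eta t)\le\eta C_\eta I_\mu(i,t).\tag{2.3}$$

Taking $\mu$ uniform, $t=1$ and $\eta$ small shows that $H<\infty$. For part 1, apply (2.3) to a pair $(t',\mu)$ from Definition 3 with $t'\le2H$. If part 2 failed, (2.3) would give $\max_iI_\mu(i,H/2)\le H/2$, contradicting the definition of $H$. ∎

The next lemma supplies a measure that is carried by its own worst points. A similar fixed-point argument for majorizing measures appears in [21].

**Lemma 2.** *Let $\varphi_i$, $i\in\mathcal V$, be upper semicontinuous $[0,\infty]$-valued functions of a probability measure on $\mathcal V$. If $\max_i\varphi_i(\mu)\ge\Theta$ for all $\mu$, then there is a probability measure $\pi$ with $\varphi_i(\pi)\ge\Theta$ whenever $\pi(i)>0$.*

*Proof.* Map $\mu$ to the set of probability measures supported on $\{i:\varphi_i(\mu)\ge\Theta\}$. This set is nonempty and convex, and upper semicontinuity makes the graph of the map closed. Kakutani's theorem gives a fixed point. ∎

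## 3. Problem description

A *problem* consists of finite block dimensions, an objective $F$ and a gradient estimator $h(x,\xi)$, such as $\nabla_xf(x,\xi)$ when $F=\mathbb E f(\cdot,\xi)$.

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le F_0$. For every $x$,

$$\mathbb Eh(x,\xi)=\nabla F(x),\qquad\mathbb E\|h(x,\xi)-\nabla F(x)\|^2\le\sigma^2.$$

The samples $\xi^1,\xi^2,\dots$ are i.i.d. and independent of the network.

An *algorithm* operates as follows. In slot $n$, agent $i$ chooses an arbitrary query point $x$ and observes block $i$ of $h(x,\xi^n)$. It then sends arbitrary messages over its links, and these are delivered on the links that succeed. After $T$ slots, each agent outputs its own block of a point $\hat x$. All choices are measurable functions of a shared random seed and of what the agent has observed or received.

The algorithm *succeeds* if $\mathbb P(\|\nabla F(\hat x)\|\le\delta)\ge2/3$. For a class $\mathcal N$ of networks, let $\mathsf T(\mathcal N)$ be the least $T$ for which one algorithm succeeds on every network in $\mathcal N$ and every problem satisfying Assumption 1.

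### 3.1 Algorithm

Put $J=\lceil24LF_0/\delta^2\rceil$ and $b=\max(1,\lceil12\sigma^2/\delta^2\rceil)$. Let $z^0=0$, and let the seed $k^*$ be uniform on $\{0,\dots,J-1\}$.

> **Algorithm 1 (at agent $i$).**
>
> For $k=0,\dots,J-1$:
> 1. Wait until all blocks of $z^k$ are known.
> 2. Query $z^k$ in the next $b$ slots, and let $\bar h_i^k$ be the average answer.
> 3. Set $z_i^{k+1}=z_i^k-\bar h_i^k/L$.
>
> In every slot, send the two newest known versions of every block over all links. Output $z_i^{k^*}$, or $0$ if it has not been computed.

Two versions suffice. As long as some agent does not know $z^k$, no block of $z^{k+2}$ exists, so the blocks of $z^k$ continue to be forwarded. The algorithm uses neither $u$ nor the topology of $G$.

## 4. Convergence time of Algorithm 1

We first bound the time that information needs to spread. The proof builds a routing tree in which peripheral links receive long waiting times and central links receive short ones. The tree is used only in the analysis.

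**Lemma 3.** *Suppose that $\max_iI_\mu(i,t)\le\Theta<\infty$. For every network in $\mathcal A(G,u)$ and every $n\ge0$, with probability at least $1-56\Theta/t$, every agent reaches every other agent during $(n,n+110\Theta]$.*

*Proof. Step 1 (Radii).* For $k\in\mathbb Z$, let $r_k(i)$ be the number of $r\in\{0,\dots,\Delta-1\}$ with $g(\mu(B(i,r))/t)>8^k$. Summing a geometric series gives

$$\sum_{k\in\mathbb Z}8^kr_k(i)\le\tfrac87\Theta.\tag{4.1}$$

For $k\ge0$ put $w_k=t\,u(8^k)/8^k$, and let $k_0$ be the least $k\ge0$ with $w_k<1$. By (2.2), $r_k\equiv\Delta$ for $k<k_0$, while

$$r_k(i)=\min\{r:\mu(B(i,r))>w_k\}\qquad(k\ge k_0).$$

Every $r_k$ is therefore 1-Lipschitz. By (4.1), we can fix $k_1>k_0$ with $r_{k_1}\equiv0$.

*Step 2 (Relay agents).* Let $k_0\le k\le k_1$. Go through the balls $B(j,r_k(j))$ in order of nondecreasing radius, and keep each ball that is disjoint from those already kept. In each kept ball choose an agent minimizing $r_{k-1}$. Call the set of chosen agents $S_k$.

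Every ball $B(i,r_k(i))$ meets a kept ball of no larger radius. The kept balls are disjoint and have mass greater than $w_k$. Hence

$$d(i,S_k)\le3r_k(i)\quad(i\in\mathcal V),\qquad w_k\sum_{v\in S_k}r_{k-1}(v)\le\int r_{k-1}\,d\mu.\tag{4.2}$$

Note that $S_{k_1}=\mathcal V$. Let $S_{k_0-1}$ consist of one arbitrary agent, the root. The first inequality in (4.2) then holds for $k=k_0-1$ too.

For $k_0\le k\le k_1$ and $v\in S_k$, join $(k,v)$ to $(k-1,v')$, where $v'$ is nearest to $v$ in $S_{k-1}$. Use a separate copy of a shortest path, and give each of its hops the *timeout* $8^k$. Retain only the routes from the points $(k_1,i)$ to the root. The result is a rooted tree whose hops are copies of edges of $G$.

*Step 3 (Total failure probability).* By (4.2) and (4.1),

$$\sum_{\text{hops}}u(\text{timeout})\le\sum_{k=k_0}^{k_1}3u(8^k)\sum_{v\in S_k}r_{k-1}(v)\le\frac3t\sum_k8^k\int r_{k-1}\,d\mu\le\frac{28\Theta}t.\tag{4.3}$$

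*Step 4 (Depth).* Fix $i$. Let $v_k\in S_k$ be the relay agents on its route, and let $\ell_k$ be the number of hops from $(k_1,i)$ to $(k,v_k)$. Then $\ell_{k_1}=0$, and the Lipschitz property gives

$$\ell_k\le\ell_{k+1}+3r_k(v_{k+1})\le4\ell_{k+1}+3r_k(i).$$

Thus $\Sigma=\sum_{k=k_0-1}^{k_1-1}8^k\ell_k$ satisfies $\Sigma\le\Sigma/2+24\Theta/7$. The timeouts along the route sum to at most $8\Sigma\le55\Theta$.

*Step 5 (Schedule).* Measure depth in the tree by summed timeouts, and let $W\le55\Theta$ be the largest depth. For a hop between depths $s$ and $s+m$, require a success towards the root during

$$(n+W-s-m,\ n+W-s],$$

and a success away from the root during $(n+W+s,\ n+W+s+m]$. By (4.3), all requirements are met with probability at least $1-56\Theta/t$. On this event every agent reaches the root during $(n,n+W]$, and the root reaches every agent during $(n+W,n+2W]$. ∎

**Theorem 1.** *Let $LF_0\ge\delta^2$. Under Assumption 1, Algorithm 1 succeeds on every network in $\mathcal A(G,u)$ within*

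$$C\,\frac{LF_0}{\delta^2}\Big(H(G,u)+\frac{\sigma^2}{\delta^2}\Big)$$

*slots, where $C$ depends only on $\Lambda$.*

*Proof.* Since $u(m)\to0$, almost surely every link succeeds infinitely often. All iterates are therefore defined if the algorithm is left running.

Condition on the network. The slots of all batches are then fixed, and every query at $z^k$ comes after all queries at $z^{k-1}$. Given $z^k$, the vector $\bar h^k$ is thus unbiased with variance at most $\sigma^2/b$. Smoothness gives

$$\mathbb EF(z^{k+1})\le\mathbb EF(z^k)-\frac1{2L}\mathbb E\|\nabla F(z^k)\|^2+\frac{\sigma^2}{2Lb}.$$

Summing over $k$ yields $\mathbb E\|\nabla F(z^{k^*})\|^2\le2LF_0/J+\sigma^2/b\le\delta^2/6$. So $\|\nabla F(z^{k^*})\|>\delta$ has probability at most $1/6$.

Apply Lemma 1(1) with $\eta=1/672$, and then Lemma 3 with $\Theta=\eta t$. We obtain an integer $W'\lesssim H$ such that, in any given $W'$ consecutive slots, all agents reach each other with probability at least $11/12$.

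Divide time into phases of $b+W'$ slots. Call a phase good if all agents reach each other in its last $W'$ slots. If everyone knows $z^k$ when a good phase begins, everyone knows $z^{k+1}$ when it ends. By Markov's inequality, at least $J$ of the first $2J$ phases are good with probability at least $5/6$. The horizon $2J(b+W')$ therefore suffices. ∎

## 5. Optimality on every graph

The following theorem is the main result.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every connected graph $G$, every outage profile $u$ and all parameters with $LF_0/\delta^2\ge C_0D$,*

$$\mathsf T(\mathcal A(G,u))\asymp\frac{LF_0}{\delta^2}\Big(H(G,u)+\frac{\sigma^2}{\delta^2}\Big).$$

*The implied constants depend only on $\Lambda$. The lower bound holds even if all agents know the entire realization of the network in advance.*

For the rest of the paper, put

$$K=\Big\lfloor\frac{LF_0}{16524\,\delta^2}\Big\rfloor,\qquad C_0=165240,$$

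so that $K\ge10D$. We first show that a successful algorithm must carry information through any prescribed sequence of $K$ agents. We then construct a sequence and a network for which this is slow.

### 5.1 Reduction to relay times

**Definition 4.** The *relay time* $\mathcal R(o_1,\dots,o_K)$ of a sequence of agents is the least $s_K$ for which there are integers $0\le s_1\le\dots\le s_K$ such that $o_k$ reaches $o_{k+1}$ during $(s_k,s_{k+1}]$ for all $k<K$.

Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-v^2/2}dv$, and define

$$f_K(y)=-\Psi(1)\Phi(y_1)+\sum_{k=2}^K\big[\Psi(-y_{k-1})\Phi(-y_k)-\Psi(y_{k-1})\Phi(y_k)\big].$$

**Proposition 1** ([17]; [18, Lemma 2]). *We have $f_K(0)-\inf f_K\le12K$. The gradient of $f_K$ is 152-Lipschitz, and $|\partial_kf_K|\le23$ for all $k$. If $|y_K|\le1$, there is an index $j$ with $|y_j|\le1$ and $|\partial_jf_K(y)|\ge1$.*

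The next proof applies the random directions, soft projection and Bernoulli noise of [17, 18] separately to each coordinate of $f_K$. This makes the construction compatible with the partition of the variables.

**Lemma 4.** *Suppose that an algorithm with horizon $T$ succeeds on a given network for every problem satisfying Assumption 1. The algorithm may know the realization of the network. Then*

$$T\ge\frac K2\Big(1+\frac{\sigma^2}{(69\delta)^2}\Big),\qquad\mathbb P\big(\mathcal R(o_1,\dots,o_K)\le T\big)\ge\frac12$$

*for every sequence $o_1,\dots,o_K$.*

*Proof. Step 1 (Objective).* Give agent $o_k$ a sub-block $x^{(k)}\in\mathbb R^\nu$, where $\nu$ is chosen below. Each remaining agent receives one coordinate that does not affect the objective. Let $v_1,\dots,v_K$ be independent uniform unit vectors in $\mathbb R^\nu$. With $R=240$, define

$$\rho(z)=\frac z{s(z)},\quad s(z)=\sqrt{1+\|z\|^2/R^2},\quad y_k=\langle v_k,\rho(x^{(k)})\rangle,$$

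$$\hat F(x)=f_K(y)+\frac1{10}\sum_k\|x^{(k)}\|^2.$$

We have $\|\rho\|\le R$. The Jacobian $\rho'$ is symmetric with eigenvalues in $[s^{-3},s^{-1}]$, and a second differentiation gives $\|\rho''\|\le6/R$. Hence $\nabla\hat F$ is Lipschitz with constant $152+23\cdot6/R+1/5\le153$. Also $\hat F(0)-\inf\hat F\le12K$. Sub-block $k$ of the gradient is

$$\partial_kf_K(y)\,\rho'(x^{(k)})v_k+x^{(k)}/5.\tag{5.1}$$

Suppose that $|y_K|\le1$, and take $j$ from Proposition 1. If $\|x^{(j)}\|\ge120$, sub-block $j$ has norm at least $24-23=1$. Otherwise $s=s(x^{(j)})\le\sqrt5/2$, and the inner product of that sub-block with $v_j$ has modulus at least $s^{-3}-s/5>1/3$. Therefore

$$|y_K|\le1\ \Longrightarrow\ \|\nabla\hat F(x)\|>1/3.\tag{5.2}$$

*Step 2 (Noise and scaling).* Let $\xi$ be Bernoulli with mean $q=(1+\sigma^2/(69\delta)^2)^{-1}$. Write $\operatorname{prog}(y)=\max\{k:|y_k|>1/4\}$, with $\max\emptyset=0$. Define $\hat h(x,\xi)$ by multiplying the first term of (5.1) by $\xi/q$ for all $k>\operatorname{prog}(y)$. That term vanishes for $k>\operatorname{prog}(y)+1$. So $\hat h$ is unbiased with variance at most $23^2(1/q-1)$.

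With $\beta=459\delta/L$, the pair

$$F(x)=3\delta\beta\,\hat F(x/\beta),\qquad h(x,\xi)=3\delta\,\hat h(x/\beta,\xi)$$

satisfies Assumption 1. The target accuracy corresponds to $\|\nabla\hat F\|\le1/3$. We work in the unscaled variables from now on.

*Step 3 (Levels).* Give every agent a level, initially $0$. In slot $n$, an agent of level $\lambda<K$ moves to level $\lambda+1$ if it is $o_{\lambda+1}$ and $\xi^n=1$. After that, each agent takes the maximum of its level and the levels sent to it over successful links. Levels depend only on the network and the samples.

Consider a modified run of the algorithm. When an agent of level $\lambda$ makes a query, the oracle makes three changes:

- it replaces $y_k$ by $0$ for $k>\lambda+1$;
- it computes $\operatorname{prog}$ from $y_1,\dots,y_\lambda$ alone;
- it drops the first term of (5.1) for $k>\lambda+1$.

Since $\Psi$ vanishes on $(-\infty,1/2]$, the answer is unchanged whenever

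$$|y_k|\le1/4\quad\text{for all }k>\lambda.\tag{5.3}$$

Unless the query raises the agent's level, the modified answer depends on $v_{\lambda+1},\dots,v_K$ only through the number $y_{\lambda+1}$.

*Step 4 (The directions stay hidden).* Fix $k$. Condition on the network, the samples, the seed and all $v_l$ with $l\ne k$. In the modified run, list chronologically the vectors $\rho(x^{(k)})$ of all queries made at a level below $k$. Append $\rho(\hat x^{(k)})$ if the final level of $o_k$ is below $k$. There are at most $Q=DT+1$ vectors.

Levels cannot decrease along the flow of information. By Step 3, each listed vector is therefore a function of the inner products of $v_k$ with earlier listed vectors.

Gram–Schmidt, padded where necessary, gives orthonormal vectors $e_1,\dots,e_Q$ whose span contains the list. Each $e_l$ is determined by the preceding numbers $\langle v_k,e_{l'}\rangle$. Given those numbers, the component of $v_k$ orthogonal to the preceding vectors is rotation invariant in their orthogonal complement and has norm at most one. Hence $\mathbb E\langle v_k,e_l\rangle^2\le1/(\nu-Q)$.

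By Markov's inequality, some listed vector has $|y_k|>1/4$ with probability at most $16R^2Q/(\nu-Q)$. Choose $\nu$ so that this is at most $1/(6K)$.

*Step 5 (Conclusion).* With probability at least $5/6$, the exceptional event of Step 4 occurs for no $k$. Then (5.3) holds for all queries, and the true and modified runs coincide by induction over the slots. If in addition $o_K$ ends below level $K$, the output has $|y_K|\le1/4$ and misses the target by (5.2). The algorithm succeeds for every choice of the $v_k$, so level $K$ is attained by time $T$ with probability at least $2/3-1/6=1/2$.

The largest level increases by at most $\xi^n$ in slot $n$. Markov's inequality gives $qT/K\ge1/2$, which is the first claim. For the second, let $s_k+1$ be the first slot in which level $k$ is attained. Level $k$ originates only at $o_k$, and $o_{k+1}$ holds it at time $s_{k+1}$. So $o_k$ reaches $o_{k+1}$ during $(s_k,s_{k+1}]$. ∎

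### 5.2 A construction of slow networks

We surround the agent that currently holds new information by an expanding sphere of silent agents. The sphere moves slowly through regions that are rarely needed and faster through regions that are needed often.

**Lemma 5.** *There are a stationary network in $\mathcal A(G,u)$ and a sequence $o_1,\dots,o_K$ such that $\mathcal R(o_1,\dots,o_K)\ge cKH(G,u)$ almost surely, where $c>0$ depends only on $\Lambda$.*

*Proof. Step 1 (The sequence).* Take $\eta=1/(4\Lambda)$, $t=H/(2C_\eta)$ and $\Theta=4\Lambda t$. Lemmas 1(2) and 2 give a probability measure $\pi$ with $I_\pi(i,t)\ge\Theta$ on its support.

List each agent $i$ exactly $\lfloor2D\pi(i)\rfloor$ times. The resulting list $i_1,\dots,i_P$ has $D\le P\le2D$, and

$$\#\{k\le P:i_k\in U\}\le2P\pi(U)\qquad(U\subset\mathcal V).\tag{5.4}$$

Extend it periodically. Put $\bar r=\lceil\Delta/2\rceil$. Every agent has eccentricity at least $\bar r$, so we can choose $j_k$ with $d(i_k,j_k)=\bar r$. Let $(o_1,o_2,\dots)=(i_1,j_1,i_2,j_2,\dots)$.

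*Step 2 (The waves).* For $0\le r<\bar r$, define

$$m_{k,r}=g\big(\pi(B(i_k,2r))/t\big).$$

These numbers are finite because $\pi(i_k)>0$. By monotonicity of $g$,

$$\sum_{r<\bar r}m_{k,r}\ge\tfrac12I_\pi(i_k,t)\ge\Theta/2.\tag{5.5}$$

*Stage* $(k,r)$ consists of $m_{k,r}$ consecutive slots. In all but its last slot, every link leaving an agent at distance exactly $r$ from $i_k$ fails. All other transmissions succeed. *Wave* $k$ consists of the stages $(k,0),\dots,(k,\bar r-1)$ in this order, and the waves follow one another without pause.

The schedule repeats after $Y\ge P\Theta/2$ slots, the total length of $P$ waves. Start wave 1 at a time $t_1$ that is uniform on $\{-Y+1,\dots,0\}$. This defines a stationary network.

*Step 3 (The tail bound).* Fix a link leaving agent $a$. Wave $k$ causes at most one outage of this link, of length $m_{k,d(i_k,a)}-1$. Different outages are separated by a successful slot. By (2.2), an outage of length at least $l$ requires $i_k$ to belong to

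$$U_l=\big\{i:\ \pi(B(i,2d(i,a)))\le t\,u(l)/l\big\}.$$

If $U_l$ is nonempty, let $i$ be its member farthest from $a$. The triangle inequality gives $U_l\subset B(i,2d(i,a))$, and hence

$$\pi(U_l)\le t\,u(l)/l.$$

By (5.4), each period contains at most $2Pt\,u(l)/l$ outages of length at least $l$. An outage of length $l'$ contains $\sum_{l\ge m}\mathbf 1\{l'\ge l\}$ windows of $m$ slots. The probability that a given window of $m$ slots is silent is therefore at most

$$\frac{2Pt}{Y}\sum_{l\ge m}\frac{u(l)}l\le\frac{4\Lambda t}{\Theta}\,u(m)=u(m).$$

So the network belongs to $\mathcal A(G,u)$.

*Step 4 (Information cannot overtake a wave).* Let $t_k$ be the starting time of wave $k$ and $t_{k,r}$ that of stage $(k,r)$. Put $t_{k,\bar r}=t_{k+1}$. Suppose that $i_k$ reaches $j_k$ during $(s,s']$, with $s\ge t_k$.

We claim that the walk first arrives at distance $r$ from $i_k$ no earlier than time $t_{k,r}$. This holds for $r=0$. If it holds for $r$, the first move to distance $r+1$ uses a link leaving distance $r$ in a slot after $t_{k,r}$. The earliest such slot in which these links succeed is $t_{k,r+1}$. The claim follows, and so $s'\ge t_{k+1}$.

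Now let $s_1\le s_2\le\cdots$ be times as in Definition 4. Since $s_1\ge0\ge t_1$, induction gives $s_{2k}\ge t_{k+1}$. Using $t_{P+1}\ge0$, (5.5) and $K\ge10D$, we obtain

$$\mathcal R(o_1,\dots,o_K)\ge(\lfloor K/2\rfloor-P)\,\Theta/2\ge K\Theta/8.$$

Finally, $\Theta=2\Lambda H/C_\eta$. ∎

### 5.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, apply Lemma 4 to the network and sequence of Lemma 5. A successful algorithm needs both $T\ge cKH$ and $T\ge K\sigma^2/(2(69\delta)^2)$. Since $K\asymp LF_0/\delta^2$, the theorem follows. ∎

## 6. Optimal convergence times for mixing networks

The network of Lemma 5 is periodic. We now show that nearly the same delay is possible under the mixing conditions of [1]. For a link $(i,j)$, let

$$\alpha(n)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,$$

where the supremum is over all $l$, all $E\in\sigma(A_{ij}^k:k\le l)$ and all $E'\in\sigma(A_{ij}^k:k\ge l+n)$.

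**Definition 5.** Fix $\varepsilon\in(0,1)$, $\kappa\in\mathbb N_0$ and $A,p>0$. The class $\mathcal M_p(G)$ consists of all networks in which every link satisfies, for all $n\ge1$,

$$\mathbb P\Big(\bigcup_{k=n}^{n+\kappa}A_{ij}^k\Big)\ge\varepsilon,\qquad\alpha(n)\le An^{-p}.$$

The class $\mathcal B(G)$ consists of all networks in which every link, taken alone, is an i.i.d. Bernoulli$(\varepsilon)$ sequence.

The first condition is the $(\varepsilon,\kappa)$-stochastic strong connectivity of [1]. Their condition $\sum_nn^{p-1}\alpha(n)<\infty$ implies the second for some $A$. Conversely, the second implies theirs for every exponent smaller than $p$.

Let $N(r)$ be the largest number of agents with pairwise distances at least $2r-1$. Define

$$\gamma_p=\inf_\mu\max_i\sum_{r=0}^{\Delta-1}\mu(B(i,r))^{-1/(p+1)},\qquad\zeta_p=\max_{1\le r\le\lceil\Delta/2\rceil}rN(r)^{1/(p+1)}.$$

**Theorem 3.** *Let $LF_0/\delta^2\ge C_0D$. The following hold with constants depending only on $\varepsilon,\kappa,A,p$.*

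*(a) For $u(m)=\min(1,Am^{-p})$, we have $H(G,u)\asymp\gamma_p^{1+1/p}$.*

*(b) We have $\zeta_p\le\gamma_p\le4(1+\ln\Delta)\zeta_p$, and*

$$\frac{LF_0}{\delta^2}\Big(\zeta_p^{1+1/p}+\frac{\sigma^2}{\delta^2}\Big)\lesssim\mathsf T(\mathcal M_p(G))\lesssim\frac{LF_0}{\delta^2}\Big(\gamma_p^{1+1/p}+\frac{\sigma^2}{\delta^2}\Big).$$

*(c) For every $1\le r\le\lceil\Delta/2\rceil$,*

$$\frac{LF_0}{\delta^2}\Big(r\ln(rN(r))+\frac{\sigma^2}{\delta^2}\Big)\lesssim\mathsf T(\mathcal B(G))\lesssim\frac{LF_0}{\delta^2}\Big(\Delta\ln D+\frac{\sigma^2}{\delta^2}\Big).$$

*Algorithm 1 attains the upper bounds.*

We need two preliminary estimates. The first is the usual comparison of majorizing measures with metric entropy. The second is a tail version of [1, Lemma 4].

**Lemma 6.** *We have $\zeta_p\le\gamma_p\le4\sum_{r=1}^{\lceil\Delta/4\rceil}N(r)^{1/(p+1)}\le4(1+\ln\Delta)\zeta_p$.*

*Proof.* The balls of radius $r-1$ around $N(r)$ separated agents are disjoint. For any $\mu$, one of them has mass at most $1/N(r)$. This gives the first inequality.

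Lemma 2 with $\Theta=\gamma_p$, followed by Jensen's inequality, gives a measure $\pi$ with

$$\gamma_p\le\sum_{s=0}^{\Delta-1}\Big(\int\frac{d\pi(i)}{\pi(B(i,s))}\Big)^{1/(p+1)}.$$

For $r=\lfloor s/4\rfloor+1$, a maximal separated set induces a partition of $\mathcal V$ into at most $N(r)$ cells of diameter at most $4r-4\le s$. Each cell contributes at most one to the integral. This proves the second inequality. The third follows from $N(r)^{1/(p+1)}\le\zeta_p/r$. ∎

**Lemma 7.** *There is $A'=A'(\varepsilon,\kappa,A,p)$ such that $\mathcal M_p(G)\subset\mathcal A(G,u)$ for $u(m)=\min(1,A'm^{-p})$.*

*Proof.* Let $v(m)$ be the supremum of the probability of $m$ given consecutive failures, over all link processes allowed in $\mathcal M_p(G)$. Using $l$ windows of $\kappa+1$ slots separated by $s$ slots gives

$$v(l(\kappa+1+s))\le(1-\varepsilon)^l+lAs^{-p}.$$

Hence $v(m)\to0$. Separating the first and last thirds of a window gives $v(3m)\le v(m)^2+Am^{-p}$.

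Choose $m_0$ with $v(m_0)\le3^{-p}/2$. The numbers $a_k=(3^km_0)^pv(3^km_0)$ satisfy $a_{k+1}\le a_k/2+3^pA$, so they are bounded. Monotonicity of $v$ completes the proof. ∎

### 6.1 A construction with aperiodic waves

Fix $r\le\lceil\Delta/2\rceil$ and agents $i_1,\dots,i_N$ at pairwise distances at least $2r-1$, where $N=N(r)$. Choose $j_k$ with $d(i_k,j_k)=r$, and put $M=Nr$. The spheres

$$V_{(k-1)r+s}=\{a:d(a,i_k)=s\},\qquad1\le k\le N,\quad0\le s<r,$$

are pairwise disjoint sets $V_0,\dots,V_{M-1}$. A *wave of width $m$ launched at time $s\in\mathbb Z$* makes all links leaving $V_c$ fail during

$$(s+cm,\ s+(c+1)m],\qquad c=0,\dots,M-1.$$

Each wave affects each link at most once. Independent launch times will therefore produce mixing links.

Let $(o_k)$ repeat the list $(i_1,j_1,\dots,i_N,j_N)$. Given times as in Definition 4, call each complete repetition a *lap*. It starts at the time of its first entry and ends at the time of its last. Laps do not overlap, and they have two further properties.

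- **(L1)** Every lap lasts at least $M$ slots, since it contains $N$ journeys of distance $r$.
- **(L2)** If a wave of width $m$ is launched at time $s$, a lap that starts at or after $s$ ends no earlier than $s+Mm$.

Property (L2) follows by the induction in Step 4 of Lemma 5. A walk that is at $V_c$ no earlier than $s+cm$ cannot leave it before $s+(c+1)m$.

Suppose that an algorithm succeeds with horizon $T$. Let $Z$ be a random variable that bounds the number of laps fitting into $[0,T]$. Lemma 4 gives

$$\mathbb EZ\ge\tfrac12\lfloor K/(2N)\rfloor\ge K/(8N).\tag{6.1}$$

### 6.2 Proof of Theorem 3

*Step 1 (Part (a) and the upper bounds).* For $u(m)=\min(1,Am^{-p})$ and $0<c\le1$, we have $g(c)\asymp c^{-1/(p+1)}$. Hence

$$\inf_\mu\max_iI_\mu(i,t)\asymp t^{1/(p+1)}\gamma_p\qquad(t\ge1).$$

Since $H\ge1$ and $\gamma_p\ge1$, this proves (a). Lemma 7 and Theorem 1 now give the upper bound in (b).

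For (c), take $u(m)=(1-\varepsilon)^m$. Then $g(c)\lesssim1+\ln(1/c)$ for $c\le1$. The uniform measure gives $I_\mu(i,t)\lesssim\Delta(1+\ln(Dt))$ for $t\ge1$, so $H\lesssim\Delta\ln D$.

The noise terms in both lower bounds come from Lemma 4. It remains to prove the network terms.

*Step 2 (A mixing network).* Put $a=(1-2^{-p})\min(1-\varepsilon,A)$. Independently for each $s\in\mathbb Z$ and $m\in\{1,2,4,\dots\}$, launch a wave of width $m$ at time $s$ with probability $am^{-p-1}$. Transmissions not blocked by a wave succeed.

A link leaving some $V_c$ fails on a union of independently chosen intervals. It fails in a given slot with probability at most $a\sum_mm^{-p}\le1-\varepsilon$, where sums over $m$ run through powers of two.

Its past up to slot $l$ is determined by the intervals beginning by slot $l$. Deleting these intervals gives a process independent of that past. The deletion changes the future from slot $l+n$ onwards only if some interval covers both $l$ and $l+n$. Therefore

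$$\alpha(n)\le\sum_{m>n}m\cdot am^{-p-1}\le An^{-p}.$$

All other links always succeed. The network thus belongs to $\mathcal M_p(G)$.

*Step 3 (Counting laps).* Let $m_*$ be the largest power of two not exceeding $M^{1/p}$. At most $2T/(Mm_*)$ laps in $[0,T]$ last $Mm_*/2$ slots or more. By (L1), every other lap has duration in $[Mm/4,Mm/2)$ for a power of two $m$ with $4\le m\le m_*$.

Fix such an $m$, and divide time into blocks $[lMm/4,(l+1)Mm/4)$, $l\in\mathbb Z$. At most one lap of this duration starts in each block. At most $4T/(Mm)$ blocks can contain the start of such a lap lying in $[0,T]$.

By (L2), such a lap can start in a block only if no wave of width $m$ was launched in the preceding block. This has probability at most $\exp(-aMm^{-p}/4)$. For $m=2^{-l}m_*$ we have $Mm^{-p}\ge2^{lp}$. We therefore obtain a bound $Z$ on the number of laps with

$$\mathbb EZ\le\frac T{Mm_*}\Big(2+4\sum_{l\ge0}2^le^{-a2^{lp}/4}\Big)\lesssim\frac T{M^{1+1/p}}.$$

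By (6.1),

$$T\gtrsim KM^{1+1/p}/N=K\big(rN^{1/(p+1)}\big)^{1+1/p}.$$

Maximizing over $r$ and using Lemma 6 proves (b).

*Step 4 (Memoryless links).* Let $(X_s)_{s\in\mathbb Z}$ be i.i.d. Bernoulli$(\varepsilon)$, and put

$$m=\Big\lfloor\frac{\ln M}{2\ln(1/(1-\varepsilon))}\Big\rfloor.$$

Links leaving $V_c$ succeed in slot $n$ exactly when $X_{n-cm}=1$. All other links use $X_n$. This network belongs to $\mathcal B(G)$. If $m=0$, then $M$ is bounded in terms of $\varepsilon$, and (L1) with (6.1) gives the claim.

Let $m\ge1$. A wave of width $m$ is launched at $s$ whenever $X_{s+1}=\dots=X_{s+m}=0$, which has probability at least $M^{-1/2}$. Call a time $t$ uncovered if there is no launch in $(t-Mm/2,t]$. The launch events at $t,t-m,t-2m,\dots$ are independent, so $t$ is uncovered with probability at most $\exp(-\lfloor M/2\rfloor/\sqrt M)$.

By (L2), each lap either lasts at least $Mm/2$ slots or starts at an uncovered time. Different laps start at different times. Hence we can choose $Z$ with

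$$\mathbb EZ\le\frac{2T}{Mm}+T\exp\big(-\lfloor M/2\rfloor/\sqrt M\big)\lesssim\frac T{Mm}.$$

Now (6.1) gives $T\gtrsim Krm\gtrsim Kr\ln M$. ∎

### 6.3 Examples and comparison with independent links

**Example 1 (Grids).** On the $k$-dimensional grid of side $\ell$, with $k$ fixed, $N(r)\asymp(\ell/r)^k$. Lemma 6 gives $\zeta_p\asymp\gamma_p\asymp\ell$ if $k<p+1$, and $\zeta_p\asymp\gamma_p\asymp D^{1/(p+1)}$ if $k>p+1$. Paths and cycles behave as the case $k=1$.

If $k=p+1$, Lemma 6 gives $\gamma_p\lesssim\ell\ln\ell$. Conversely, the average of $\mu(B(i,r))$ over $i$ is at most $((2r+1)/\ell)^k$. Jensen's inequality gives $\gamma_p\ge\sum_{r<\Delta}\ell/(2r+1)$. So $H\asymp(\ell\ln\ell)^{1+1/p}$ in the critical dimension.

**Example 2 (Well-connected graphs).** Always $N(1)=D$. For bounded diameter, Lemma 6 gives $\zeta_p\asymp\gamma_p\asymp D^{1/(p+1)}$. The same holds for bounded-degree expanders, where $N(r)\lesssim1+De^{-cr}$ and $\Delta\lesssim\ln D$. Together with Example 1, this verifies the table in Section 1.2.

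**Example 3 (The cost of dependence).** Suppose that the links of the complete graph are independent of each other and that $u(m_0)\le1/2$. Each ordered pair of agents has $D-2$ link-disjoint routes of two hops. Each route works within $2m_0$ slots with probability at least $1/4$. All pairs therefore communicate within $2m_0$ slots, except with probability $D^2(3/4)^{D-2}$. A step then costs $O(1)$ slots, so the factor $D^{1/p}$ is caused entirely by dependence between links.

Similarly, a path of mutually independent Bernoulli links is crossed in expected time $(D-1)/\varepsilon$. By Theorem 3(c), the same links under the worst joint law force a cost of order $D\ln D$ per step.

## 7. Conclusions and future work

We determined the minimax time of smooth stochastic optimization with partitioned variables on every connected graph, when only the AoI tails of the links are constrained. A union bound over one suitable routing tree gives the correct order. Travelling outages show that rerouting, asynchronous updates and even advance knowledge of all failures cannot improve it. Mixing of the individual links can save at most a power of $1+\ln\Delta$ relative to the corresponding polynomial tail bound.

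Three questions remain open. First, the bounds in Theorem 3(b) differ by a polylogarithmic factor on some graphs, including grids of dimension $p+1$. Second, the lower bounds use high-dimensional problems with $LF_0/\delta^2\ge C_0D$, and shorter computations may benefit from ignoring some agents. Third, we assumed that every edge can be used in both directions. A general strongly connected digraph has no symmetric hop distance and would require a different functional.

## References

[1] A. Redder, A. Ramaswamy and H. Karl. Distributed gradient-based optimization in the presence of dependent aperiodic communication. arXiv:2201.11343, 2022.

[2] A. Redder, A. Ramaswamy and H. Karl. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.

[3] A. Aghajan and B. Touri. Distributed optimization over dependent random networks. arXiv:2010.01956, 2020.

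[4] D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov and A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[6] Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

[7] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.

[8] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[9] D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.

[10] X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.

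[11] Z. Chen, L. Luo and Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. *AAAI*, 2017.

[12] A. Clementi, R. Silvestri and L. Trevisan. Information spreading in dynamic graphs. arXiv:1111.0583, 2011.

[13] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

[14] I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16, 1979.

[15] M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* 18, 1–49, 1990.

[16] W. Bednorz. A theorem on majorizing measures. *Ann. Probab.* 34, 1771–1781, 2006.

[17] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023. arXiv:1912.02365.

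[19] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.

[20] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[21] M. Mendel and A. Naor. Ultrametric skeletons. *Proc. Natl. Acad. Sci. USA* 110, 2013.
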